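# The Entropy of Near-Optimal Representations in the Gaussian Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Chechik, Globerson, Tishby and Weiss showed that the information bottleneck for Gaussian variables is solved by a noisy linear projection onto $k$ canonical directions. This representation is continuous, so it cannot be stored with finitely many bits. We determine how much entropy a representation needs in order to come within $\delta$ of the optimum. Over all encoders, and for every $k$, the answer is $\frac k2\log\log\frac1\delta-\frac k2\log K+o(1)$. The constant $K$ is an explicit function of the spectrum and the tradeoff parameter, multiplied by a geometric constant $g_k$ that depends only on $k$. We show that $g_k$ lies between Hermite's constant and the Cohn–Elkies bound for sphere packing. In particular $g_1=1$, $g_8=2$ and $g_{24}=4$. In the last two cases, apart from rare exceptional clusters, the noisy projection restricted to a stretched copy of $E_8$ or of the Leech lattice is asymptotically optimal. The same constant governs the approach to the information curve.

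**Keywords:** Information Bottleneck, Gaussian Variables, Soft Clustering, Cubature, Sphere Packing

## 1. Introduction

A representation of data is usually meant to be stored or transmitted. It should keep what is relevant in the data, and it should have a short description. The information bottleneck (IB) of Tishby et al. (1999) chooses a representation $T$ of a source $X$, relevant to a second variable $Y$, by minimizing
$$\mathcal L(T)=I(X;T)-\beta I(T;Y)\tag{1}$$
over encoders $p(t|x)$, where $Y-X-T$ is a Markov chain.

For Gaussian variables, Chechik et al. (2005, Theorem 3.1) found the best linear encoder in closed form. It projects $X$ onto $k$ canonical directions, scales them, and adds Gaussian noise. The number $k$ grows with $\beta$. Globerson and Tishby (2004) showed that no nonlinear encoder does better.

The term $I(X;T)$ is a coding rate when long blocks of samples are encoded together. The cost of recording one value of $T$ is its entropy $H(T)$, which is infinite for the Gaussian solution. Many uses of IB instead take $T$ to be a discrete soft clustering. It is therefore natural to ask how close to the Gaussian optimum a representation of given entropy can come, and what the best one looks like.

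We answer this question asymptotically, for every $k$. The smallest loss at entropy $b$ is
$$\exp\big(-(K+o(1))e^{2b/k}\big).$$
The Gaussian solution treats the canonical directions separately. At finite entropy they interact, and the best arrangement of the clusters becomes a geometric problem in $\mathbb R^k$.

Section 2 defines the problem. Section 3 states the main result, and Section 4 derives it. Section 5 treats the information curve. Sections 6 and 7 discuss earlier work and consequences. Technical lemmas are proved in the appendices.

## 2. Gaussian Information Bottleneck with Finite Entropy

Let $(X,Y)$ be centered and jointly Gaussian with nonsingular joint covariance, and let $X\in\mathbb R^d$. Let $0<\lambda_1\le\dots\le\lambda_d\le1$ be the eigenvalues of $\Sigma_{x|y}\Sigma_x^{-1}$, with $\lambda_1<1$. The problem is unchanged by invertible linear maps of $X$ and of $Y$, and by adding or removing coordinates of $Y$ that are independent noise. We therefore use canonical coordinates:
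$$X\sim\mathcal N(0,I_d),\qquad Y_i=\sqrt{1-\lambda_i}\,X_i+\sqrt{\lambda_i}\,N_i,$$
where the $N_i$ are independent standard Gaussians. Logarithms are natural.

Fix $\beta>1/(1-\lambda_1)$, and let $k$ be the number of indices with $\beta(1-\lambda_i)>1$. For $i\le k$ define $s_i\in(0,1)$, $\tau_i>0$ and $\kappa_i>1$ by
$$s_i=\frac{\lambda_i}{(\beta-1)(1-\lambda_i)},\qquad \cosh\tau_i=\frac1{1-s_i},\qquad \kappa_i=\coth\frac{\tau_i}2 .$$
The solution of Chechik et al. is
$$p(t|x)\propto e^{-|t-Ax|^2/2},\quad t\in\mathbb R^k,\qquad (Ax)_i=\sqrt{\frac{1-s_i}{s_i}}\;x_i .\tag{2}$$
Under (2), the variance of $X_i$ given $T$ is $s_i$. The value of (1) is
$$\mathcal L^*=\frac12\sum_{i\le k}\Big(\log\frac1{s_i}-\beta\log\frac{\beta-1}{\beta\lambda_i}\Big).$$

We call $\mathcal L(T)-\mathcal L^*$ the *loss* of $T$, and study
$$\mathcal H(\delta)=\inf\{H(T):\ T\text{ discrete},\ \mathcal L(T)\le\mathcal L^*+\delta\}.$$
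No form is imposed on the encoder, and its alphabet may be countably infinite.

## 3. The Optimal Discrete Projection

The answer involves one constant that does not depend on the data. For a lattice $\Lambda\subset\mathbb R^k$, write $|\Lambda|$ for its covolume and $\Lambda^*$ for its dual.

A *periodic cubature* is a $\Lambda$-periodic measure, for some lattice $\Lambda$, with finitely many distinct atoms $\zeta_j$ modulo $\Lambda$, whose weights $\mu_j>0$ satisfy
$$\sum_j\mu_j=|\Lambda|,\qquad \sum_j\mu_je^{2\pi i\theta\cdot\zeta_j}=0\quad\text{for all }\theta\in\Lambda^*\text{ with }0<|\theta|<1 .\tag{3}$$
Thus it agrees with Lebesgue measure at all frequencies below one. Define its *volume per node* $V$, and the constant $g_k$, by
$$\log V=\frac1{|\Lambda|}\sum_j\mu_j\log\mu_j,\qquad g_k=\sup V^{2/k},$$
where the supremum is over all periodic cubatures in $\mathbb R^k$.

**Theorem 3.1** *Let*
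$$K=\frac\pi e\,g_k\Big(\prod_{i=1}^k\tau_i\tanh\tau_i\Big)^{1/k}.$$
*Then, as $\delta\to0$,*
$$\mathcal H(\delta)=\frac k2\log\log\frac1\delta-\frac k2\log K+o(1).\tag{4}$$
*Equivalently, the infimum of the loss subject to $H(T)\le b$ is $\exp(-(K+o(1))e^{2b/k})$ as $b\to\infty$.*

*The value (4) is achieved by encoders*
$$p(t|x)\propto c_t\,e^{-|t-Ax|^2/2}\tag{5}$$
*on finite subsets of $\mathbb R^k$. Apart from clusters of total probability $o(1)$, the points $t$ and weights $c_t$ are the nodes and weights of a periodic cubature with $V^{2/k}\to g_k$, whose $i$-th coordinate has been multiplied by*
$$(1+o(1))\,\pi\sqrt{2\tau_i\kappa_i/\log(1/\delta)}.$$

To evaluate $g_k$, let $\gamma_k$ be Hermite's constant. This is the largest value of $|\Gamma|^{-2/k}$ over lattices $\Gamma\subset\mathbb R^k$ of minimal distance one. Write $\hat F(\zeta)=\int F(\theta)e^{-2\pi i\theta\cdot\zeta}d\theta$.

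**Proposition 3.2** *Let $F$ be a real, even Schwartz function on $\mathbb R^k$ with $F(\theta)\le0$ for $|\theta|\ge1$, $\hat F\ge0$ and $\hat F(0)>0$. Then*
$$\gamma_k\le g_k\le\big(F(0)/\hat F(0)\big)^{2/k}.$$
*Consequently $g_k\le4\gamma_k$ for all $k$, and*
$$g_1=1,\qquad g_8=2,\qquad g_{24}=4 .$$
*These three values are attained by scaled copies of $\mathbb Z$, $E_8$ and the Leech lattice, with equal weights.*

The proof is in Appendix D.

The theorem keeps the directions and the scaling of the Gaussian solution (2), and specifies where its output should be placed. For example, take $d=8$, all $\lambda_i=\frac12$ and $\beta=3$. Then $k=8$ and $\cosh\tau_i=2$, so $K\approx2.64$. The best loss at entropy $b$ is $\exp(-(K+o(1))e^{b/4})$, and this rate is reached with $E_8$. Encoding the eight directions separately gives only $K/2$ (Section 7).

## 4. Deriving the Optimal Entropy

We first reduce IB to approximating a Gaussian by a mixture. We then reduce that problem to cubature, and prove the two bounds in (4).

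Throughout, $M$ is a large parameter that plays the role of $\log(1/\delta)$. Positive constants $c,C$ may change from line to line. They may depend on $\beta$, the spectrum, and objects that have been fixed, such as $\varepsilon$, but never on $M$. We write $\phi$ for the standard Gaussian density, $h$ for differential entropy, and $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

We use Richter's theorem (Richter, 1957; Schmüdgen, 2017, Theorem 1.24): *if $N$ real functions are integrable for a positive measure, then some positive measure with at most $N$ atoms gives them the same integrals.*

### 4.1 From encoders to mixtures

For $\xi\in\mathbb R^k$, let $f_\xi$ be the Gaussian density on $\mathbb R^k$ with covariance $\operatorname{diag}(s_i)$ and mean $(a_i\xi_i)_i$, where $a_i=\sqrt{(1-s_i)\tanh\tau_i}$. For a finite positive measure $w$, put $m_w=\int f_\xi\,dw(\xi)$. Let $\varpi$ be the density of $\mathcal N(0,\operatorname{diag}(\coth\tau_i))$. Then $m_\varpi=\phi$.

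**Lemma 4.1**

*(a) Every encoder has nonnegative loss. If $T$ is discrete with loss at most $\delta>0$, there is a discrete probability measure $w$ with $H(w)\le H(T)$ and $d_H^2(m_w,\phi)\le C\delta$.*

*(b) Let $w$ be a probability measure with finitely many atoms $\xi_j$, of masses $w_j$. Apply the encoder $p(j|x)=w_jf_{\xi_j}(x)/m_w(x)$ to the first $k$ coordinates of $X$, and let $w'$ be the law of its output $T$. Then*
$$\mathcal L(T)-\mathcal L^*+D(w'\|w)\le D(\phi\|m_w).$$

The proof is in Appendix A.

### 4.2 From mixtures to cubatures

For $n\in\mathbb N_0^k$, let $P_n$ be the Hermite polynomials, orthonormal in $L^2(\phi)$. The Hermite functions
$$\psi_n(\xi)=\pi^{-k/4}P_n(\sqrt2\,\xi)e^{-|\xi|^2/2}$$
are orthonormal in $L^2(d\xi)$. They satisfy $|\psi_n|\le1$ (Indritz, 1961) and $|\int\psi_ne^{i\omega\cdot\xi}d\xi|=(2\pi)^{k/2}|\psi_n(\omega)|$.

Write $w=\varpi\mu$, so that the Gaussian solution corresponds to $\mu$ being Lebesgue measure. Define the integration errors
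$$R_n(\mu)=\int\psi_n\,d\mu-\int\psi_n\,d\xi .$$

**Lemma 4.2**

*(a) If $\mu$ has finitely many atoms, then $\|m_{\varpi\mu}/\phi-1\|_{L^2(\phi)}\le C\sum_ne^{-\tau\cdot n/2}|R_n(\mu)|$.*

*(b) If $w=\varpi\mu$ is a probability measure and $d_H^2(m_w,\phi)\le Ce^{-M}$, then $|R_n(\mu)|\le C'e^{(\tau\cdot n-M)/2}$ whenever $\tau\cdot n\le M$.*

*(c) For each $t>0$, and all $n$ and $\xi$,*
$$\psi_n(\xi)^2\le C_t\exp\Big(t\,\tau\cdot n-\sum_i\xi_i^2\tanh\frac{t\tau_i}2\Big).$$

*(d) The ratio $\varpi(\xi)f_\xi(x)/\phi(x)$ is a constant multiple of $e^{-|t-Ax|^2/2}$, where $t_i=\sqrt{\kappa_i}\,\xi_i$.*

The proof is in Appendix B.

A loss of $e^{-M}$ thus corresponds to integrating the functions $\psi_n$ with $\tau\cdot n\le M$ accurately. We will see that the relevant frequencies fill the ellipsoid $\sum_i\tau_i\omega_i^2\le2M$. To turn it into the unit ball, put
$$G_M=\operatorname{diag}\Big(\sqrt{M/(2\pi^2\tau_i)}\Big).$$
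Then $\omega=2\pi G_M\theta$ satisfies $\sum_i\tau_i\omega_i^2=2M|\theta|^2$. Since $h(\varpi)=\frac12\sum_i\log(2\pi e\coth\tau_i)$, we also have
$$h(\varpi)+\log\det G_M-\frac k2\log g_k=\frac k2\log\frac MK .\tag{6}$$

### 4.3 The upper bound

Fix a small $\varepsilon>0$ and a periodic cubature with $V^{2/k}\ge g_k/(1+\varepsilon)$. Let $G=G_{(1+\varepsilon)M}$. Let $\mu^{(0)}$ have mass $\mu_j/\det G$ at each point $G^{-1}(\zeta_j+z)$, $z\in\Lambda$. Its mass on unit cubes is bounded uniformly for large $M$.

**The errors are small.** Poisson summation and (3) give
$$|R_n(\mu^{(0)})|\le(2\pi)^{k/2}\sum_{\theta\in\Lambda^*,\ |\theta|\ge1}|\psi_n(2\pi G\theta)| .$$
Choose $t>0$ so small that $(1+\varepsilon)\tanh(t\tau_i/2)\ge(1+\varepsilon/2)\,t\tau_i/2$ for all $i$. For $\tau\cdot n\le M$ and $|\theta|\ge1$, Lemma 4.2(c) gives
$$\psi_n(2\pi G\theta)^2\le Ce^{tM-t(1+\varepsilon/2)M|\theta|^2}\le Ce^{-t\varepsilon M|\theta|^2/2}.$$
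There are $O(M^k)$ such indices $n$. Hence
$$\eta:=\sum_{\tau\cdot n\le M}|R_n(\mu^{(0)})|\le e^{-cM}.$$

**The errors can be removed.** Define
$$\mu^{(1)}=(1-\eta)\mu^{(0)}+\Big(\eta-(1-\eta)\sum_{\tau\cdot n\le M}R_n(\mu^{(0)})\psi_n(\xi)\Big)d\xi .$$
The added density lies in $[0,2\eta]$, because $|\psi_n|\le1$. By orthonormality, $R_n(\mu^{(1)})=0$ whenever $\tau\cdot n\le M$.

To control the other indices, put $\Psi=\sum_{\tau\cdot n>M}e^{-\tau\cdot n/2}|\psi_n|$. Lemma 4.2(c) with $t=\varepsilon$ gives $\Psi(\xi)\le Ce^{-(1-2\varepsilon)M/2}e^{-c|\xi|^2}$. Therefore
$$\int\Psi\,d\mu^{(1)}+\int\Psi\,d\xi\le Ce^{-(1-2\varepsilon)M/2}.\tag{7}$$

**Finitely many atoms suffice.** Keep the $O(M^k)$ atoms of $\mu^{(1)}$ in the ball $|\xi|\le\sqrt M$, and call them *regular*. The integral of $\varpi$ against the rest of $\mu^{(1)}$ is at most $e^{-cM}$. By Richter's theorem, replace that rest with $O(M^k)$ *exceptional* atoms, preserving the integrals of
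$$\varpi,\qquad|\xi|^2\varpi,\qquad\Psi,\qquad\psi_n\quad(\tau\cdot n\le M).$$
Call the resulting measure $\mu$. Lemma 4.2(a) and (7) give
$$\|m_{\varpi\mu}/\phi-1\|_{L^2(\phi)}\le Ce^{-(1-2\varepsilon)M/2}.$$
In particular, the total mass of $\varpi\mu$ differs from one by at most this amount. Normalize $\varpi\mu$ to a probability measure $w$. It has bounded second moment, and $v=m_w/\phi$ satisfies
$$\int(v-1)^2\phi\le Ce^{-(1-2\varepsilon)M}.$$

**The loss.** We have $D(\phi\|m_w)=\int(v-1-\log v)\phi$. Where $v\ge\frac12$, the expression in parentheses is at most $(v-1)^2$.

The set $\{v<\frac12\}$ has Gaussian measure at most $4\int(v-1)^2\phi$. On this set the expression is at most $-\log v$. Jensen's inequality and the second moment bound give $-\log v\le C(1+|x|^2)$. Splitting the set at $|x|^2=4M$, we obtain for large $M$
$$D(\phi\|m_w)\le CMe^{-(1-2\varepsilon)M}+Ce^{-M}\le e^{-(1-3\varepsilon)M}.$$
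The encoder of Lemma 4.1(b) therefore has loss at most $e^{-(1-3\varepsilon)M}$. By Lemma 4.2(d) it has the form (5).

**The entropy.** A regular atom at $\xi=G^{-1}(\zeta_j+z)$ has $w$-mass $(1+O(e^{-cM}))\,\varpi(\xi)\mu_j/\det G$. These masses sum to $1-O(e^{-cM})$. By convergence of Riemann sums, the regular atoms contribute
$$\log\det G+h(\varpi)-\log V+o(1)$$
to the entropy. The exceptional atoms contribute $o(1)$, since there are $O(M^k)$ of them and their total mass is $O(e^{-cM})$.

By Lemma 4.1(b) and Pinsker's inequality, the law of $T$ is within $e^{-cM}$ of $w$ in total variation. The alphabet has size $O(M^k)$, so $H(T)=H(w)+o(1)$. Now (6) gives
$$\mathcal H\big(e^{-(1-3\varepsilon)M}\big)\le\frac k2\log\frac{(1+\varepsilon)^2M}K+o(1).$$
Letting $\varepsilon$ tend to zero sufficiently slowly proves the upper bound in (4). It also gives the stated form of the encoders, whose regular points are $t=\operatorname{diag}(\sqrt{\kappa_i})\,G^{-1}(\zeta_j+z)$.

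### 4.4 The lower bound

We show that the cluster centers of any good encoder behave, in each small region, like a periodic cubature. Two lemmas are needed. They are proved in Appendices C and D.

**Lemma 4.3** *Fix $0<\varepsilon<\frac14$. Let $w=\varpi\mu$ be a probability measure with $d_H^2(m_w,\phi)\le Ce^{-M}$. For large $M$,*
$$\Big|\int e^{i\omega\cdot\xi}\phi\,d\mu-\int e^{i\omega\cdot\xi}\phi\,d\xi\Big|\le e^{-cM}\qquad\text{whenever }\sum_i\tau_i\omega_i^2\le2(1-3\varepsilon)M .$$

**Lemma 4.4** *Let $\Lambda$ be a lattice, let $N$ be the number of $\theta\in\Lambda^*$ with $|\theta|<1$, and let $0<\eta<\frac19$. On $\mathbb R^k/\Lambda$, let $\varrho$ be a discrete probability measure, and let $u\le1+\eta$ be a probability density with respect to normalized Haar measure. Suppose that the Fourier coefficients of $\varrho$ and $u$ differ by at most $\eta/N$ at each of these $N$ frequencies. Then*
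$$H(\varrho)\ge\log|\Lambda|-\frac k2\log g_k-2\eta-3\eta\log\frac N{3\eta}.$$

Let $T$ have finite entropy and loss at most $e^{-M}$. Take $w=\varpi\mu$ from Lemma 4.1(a), and let $\Xi$ have law $w$.

Fix $0<\varepsilon<\frac14$. Mollifying the indicator of the unit cube gives a smooth, compactly supported probability density $\chi$ with
$$0\le\chi\le1,\qquad\sum_{j\in\mathbb Z^k}\chi(\cdot+j)=1,\qquad h(\chi)\le\varepsilon .$$
Put $\ell=M^{-1/4}$ and $\chi_\ell=\ell^{-k}\chi(\cdot/\ell)$. Let $Z$ be the sum of $\Xi$ and an independent variable with density $\chi_\ell$. Then
$$H(T)\ge H(\Xi)=I(\Xi;Z)+H(\Xi|Z).\tag{8}$$
Let $B$ be the ball $|z|\le\sqrt{\log M}$. All estimates below are uniform over $z\in B$ and over $T$.

**Localization.** Consider the function $b_z(\xi)=\chi_\ell(z-\xi)\varpi(\xi)/\phi(\xi)$. On its support, $\varpi/\phi\le CM$ and $|\xi|\le1/\ell$. Thus $\|\partial^\alpha b_z\|_{L^1}\le C_\alpha M\ell^{-|\alpha|}$ for every multi-index $\alpha$. It follows that
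$$b_z(\xi)=\int\tilde b_z(\omega')e^{i\omega'\cdot\xi}d\omega',\qquad|\tilde b_z(\omega')|\le C_pM(1+\ell|\omega'|)^{-p}\quad\text{for every }p .$$

Suppose $\sum_i\tau_i\omega_i^2\le2(1-4\varepsilon)M$. For $|\omega'|\le c\sqrt M$, Lemma 4.3 applies at the frequency $\omega+\omega'$. The integral of $|\tilde b_z|$ over the remaining $\omega'$ is smaller than any power of $M$. Moreover, $\phi\mu$ has mass at most two, by Lemma 4.3 at frequency zero. Hence, for every $p$,
$$\int\chi_\ell(z-\xi)e^{i\omega\cdot\xi}dw(\xi)=\int\chi_\ell(z-\xi)e^{i\omega\cdot\xi}\varpi(\xi)\,d\xi+O(M^{-p}).\tag{9}$$

**The first term of (8).** On the support of $\chi_\ell(z-\cdot)$ we have
$$\varpi(\xi)=\varpi(z)\big(1+O(\ell\sqrt{\log M})\big).$$
Also $\varpi(z)\ge cM^{-1/2}$. Taking $\omega=0$ in (9), the density of $Z$ satisfies $p_Z=\varpi\cdot(1+O(\ell\sqrt{\log M}))$ on $B$. Therefore
$$\Pr(Z\notin B)=O(M^{-c}),\qquad-\int_Bp_Z\log p_Z\to h(\varpi).$$
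Since $p_Z\le\ell^{-k}$ everywhere, the complement of $B$ contributes at least $-O(M^{-c}\log M)$ to $h(Z)$. Consequently
$$I(\Xi;Z)=h(Z)-h(\chi_\ell)\ge h(\varpi)-k\log\ell-\varepsilon-o(1).\tag{10}$$

**The second term of (8).** Now let $G=G_{(1-4\varepsilon)M}$ and $\Lambda=\ell G\mathbb Z^k$. For $z\in B$, let $\varrho$ be the law of $G\Xi$ modulo $\Lambda$, given $Z=z$. It is the image of the probability measure proportional to $\chi_\ell(z-\xi)\,dw(\xi)$.

Let $u$ be the Haar density obtained in the same way with $\varpi$ in place of $w$. The integer translates of $\chi$ sum to one, so $u=1+O(\ell\sqrt{\log M})$. By (9) and the lower bound on $p_Z$, the Fourier coefficients of $\varrho$ and $u$ at $|\theta|<1$ differ by less than any power of $M$.

Lemma 4.4 therefore applies with $N=O(M^{k/4})$ and $\eta=C\ell\sqrt{\log M}$. It gives
$$H(\Xi|Z=z)\ge H(\varrho)\ge k\log\ell+\log\det G-\frac k2\log g_k-o(1).$$
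The right side is $O(\log M)$, and $\Pr(Z\notin B)=O(M^{-c})$. So the same lower bound holds for $H(\Xi|Z)$.

Adding (10) and using (6), we conclude that
$$\mathcal H(e^{-M})\ge\frac k2\log\frac{(1-4\varepsilon)M}K-\varepsilon-o(1).$$
Since $\varepsilon$ is arbitrary, (4) follows. The form in terms of $b$ follows from (4) by monotonicity. This proves Theorem 3.1. $\square$

## 5. The Information Curve at Finite Entropy

Let $I_Y(r)$ be the largest value of $I(T;Y)$ subject to $I(X;T)\le r$. Chechik et al. (2005, Section 5) computed this curve. Its slope at $r>0$ is $1/\beta(r)$, where $\beta(r)$ solves
$$r=\frac12\sum_i\log^+\frac{(\beta-1)(1-\lambda_i)}{\lambda_i}.$$
Let $I_Y(r,b)$ be the corresponding supremum under the additional constraint $H(T)\le b$.

**Corollary 5.1** *Fix $r>0$, and take $k$ and $K$ at $\beta=\beta(r)$. As $b\to\infty$,*
$$I_Y(r)-I_Y(r,b)=\exp\big(-(K+o(1))e^{2b/k}\big).$$

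**Proof:** If $I(X;T)\le r$, then
$$\beta\big(I_Y(r)-I(T;Y)\big)\ge\mathcal L(T)-\mathcal L^*,$$
with equality when $I(X;T)=r$. Theorem 3.1 thus gives the lower bound on the gap. For the upper bound we must make the rate exactly $r$.

The function $\beta(\cdot)$ is bi-Lipschitz near $r$. Hence the convex function $r'\mapsto r'-\beta I_Y(r')-\mathcal L^*$ is comparable to $(r'-r)^2$ near $r$. For small $\delta$ this gives
$$\mathcal L(T)\le\mathcal L^*+\delta\quad\Longrightarrow\quad|I(X;T)-r|\le C\sqrt\delta .\tag{11}$$

Take $T_0$ with loss at most $e^{-M}$ and entropy $\frac k2\log(M/K)+o(1)$. Let $T'$ be the Gaussian solution of rate $r\pm M^2e^{-M/2}$, on the side of $r$ opposite to $I(X;T_0)$. Let $T_1$ be $T'$ rounded to a grid of mesh $e^{-M}$. Then $H(T_1)=O(M)$.

Rounding lowers the rate by $I(X;T'|T_1)$. This is at most the expected divergence between the posterior at $T'$ and the posterior at the rounded point. These are Gaussians with the same covariance, whose means differ by $O(e^{-M})$. The rate therefore changes by $O(e^{-2M})$, and the same argument applies to $Y$. Thus $T_1$ has loss $O(M^4e^{-M})$.

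Choose between $T_0$ and $T_1$ with an independent coin, and include the coin in the output. By (11), using $T_1$ with a suitable probability $O(M^{-2})$ makes the rate exactly $r$. The entropy is at most $H(T_0)+o(1)$, and the loss is $O(M^2e^{-M})$. $\square$

## 6. Relation to Other Works

### 6.1 Discrete representations in IB

The closest work on the Gaussian problem is that of Binucci and Banelli (2026). They design scalar and vector quantizers for the representation (2) under a bit budget, using an additive Gaussian model of the quantization noise. Theorem 3.1 needs no such model, and its lower bound holds for every encoder. Hirche and Winter (2020) bound the alphabet size needed to approximate the IB function when $Y$ is finite.

Strouse and Schwab (2017) introduced the objective
$$H(T)-\alpha H(T|X)-\beta I(T;Y).$$
It equals (1) at $\alpha=1$ and defines the deterministic IB at $\alpha=0$. Our result determines how its Gaussian optimum leaves $\mathcal L^*$.

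**Corollary 6.1** *Let $\alpha=1-\eta$ and $r=\frac12\sum_{i\le k}\log(1/s_i)$. As $\eta\downarrow0$, the infimum of this objective over $T$ of finite entropy is*
$$\mathcal L^*+\eta\Big(\frac k2\log\log\frac1\eta-\frac k2\log K-r+o(1)\Big).$$

**Proof:** The objective equals $\mathcal L(T)+\eta\,(H(T)-I(X;T))$. For the upper bound, apply (4) and (11) with $\delta=\eta/\log(1/\eta)$. Since $H(T)\ge I(X;T)$, any encoder that does at least as well has loss at most $C\eta\log\log(1/\eta)$. Applying (4) and (11) with this value of $\delta$ gives the lower bound. $\square$

### 6.2 Gaussian mixtures and Gaussian channels

Wu and Verdú (2010) showed that finite constellations approach the capacity of the scalar Gaussian channel exponentially fast. Ma et al. (2024) determined, up to constant factors, how many components are needed to approximate scalar Gaussian mixtures. Moment matching with few atoms, used in Section 4.3, comes from this literature. Girish et al. (2025, 2026) study the scalar channel under an entropy constraint, at low and at high signal-to-noise ratio. Here that ratio is fixed, the entropy grows, and the dimension is arbitrary. Rescaled Hermite expansions like the one in Appendix B are used for Gaussian kernel quadrature by Karvonen and Särkkä (2019).

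### 6.3 Lattices and linear programming bounds

The link between sampling on a lattice and packing its dual goes back at least to Petersen and Middleton (1962). The approximation of a Gaussian by a smoothed lattice Gaussian underlies the smoothing parameter of Micciancio and Regev (2007) and the coding scheme of Ling and Belfiore (2014). The upper bound in Proposition 3.2 is the argument of Cohn and Elkies (2003) with space and frequency exchanged. This is analogous to the bound for spherical designs of Delsarte et al. (1977). The contribution here is the reduction of the IB problem, in both directions and with no loss in the constant, to the quantity $g_k$.

## 7. Practical Implications

Since (2) acts separately on the canonical directions, one might also discretize them separately. The theorem gives the exact cost of doing so.

Suppose $T=(T_1,\dots,T_k)$, where each $T_i$ is generated from $X_i$ with independent randomness. Then entropies and losses add. For a total loss of at most $\delta$, it is necessary that each loss be at most $\delta$, and sufficient that each be at most $\delta/k$. Applying Theorem 3.1 to each direction gives (4) with $g_k$ replaced by $1$.

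Joint encoding therefore saves $\frac k2\log g_k+o(1)$ nats over the best separate encoding, whatever the spectrum. The saving is 4 bits when $k=8$ and 24 bits when $k=24$.

## 8. Discussion

The rank $k$ of the Gaussian solution has an operational meaning for discrete representations: their entropy must grow as $\frac k2\log\log(1/\delta)$. Each critical value of $\beta$ raises this coefficient by $\frac12$ per new direction. The constant term separates into a spectral part and a geometric part.

The result is asymptotic for fixed $\beta$ and spectrum, and we give no rate for the $o(1)$ term. Published results let us evaluate $g_k$ for $k=1,8,24$. A computer-assisted preprint (OpenAI, 2026) gives an admissible function $F$ in the plane with $F(0)/\hat F(0)=2/\sqrt3$. Granting it, Proposition 3.2 also gives $g_2=2/\sqrt3$, attained by the hexagonal lattice. Nothing else here depends on that preprint. In other dimensions we have only the variational definition of $g_k$ and the bounds of Proposition 3.2. We do not know whether lattices are always optimal.

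## Appendix A. Encoders and mixtures

In this appendix $\phi_y$ is the density of $\mathcal N(y,I_d)$. Let $U_t$ be the Ornstein–Uhlenbeck channel $x\mapsto e^{-t}x+\sqrt{1-e^{-2t}}\,N$. Put $t_*=\frac12\log\beta$ and $U=U_{t_*}$, and define
$$\Phi(p)=D(p\|\phi)-\beta D(Up\|\phi).$$

We use the stability theorem for the logarithmic Sobolev inequality of Dolbeault et al. (2025, Corollary 1.2). After rescaling, it states that there is a universal $c_0>0$ such that every probability density $p$ with finite $J(p)=\int p\,|\nabla\log(p/\phi)|^2$ satisfies
$$\tfrac12J(p)-D(p\|\phi)\ge2c_0\inf_{y\in\mathbb R^d,\ a\in\mathbb R}\int\big(\sqrt p-a\sqrt{\phi_y}\big)^2\ge c_0\inf_yd_H^2(p,\phi_y).\tag{12}$$
The second inequality holds because the minimum over $a$ is $1-(\int\sqrt{p\phi_y})^2$, which is at least $\frac12d_H^2(p,\phi_y)$.

**Lemma A.1** *If $D(p\|\phi)<\infty$, then $\Phi(p)\ge c\inf_yd_H^2(p,\phi_y)$, where $c>0$ depends only on $\beta$.*

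**Proof:** We first use the standard semigroup argument (Bakry et al., 2014). De Bruijn's identity $\frac d{dt}D(U_tp\|\phi)=-J(U_tp)$ gives
$$\Phi(p)\ge\int_0^{t_*}2e^{2t}\Big(\tfrac12J(U_tp)-D(U_tp\|\phi)\Big)dt\ge c_0(\beta-1)\inf_yd_H^2(Up,U\phi_y).\tag{13}$$
The second step uses (12), followed by data processing through $U_{t_*-t}$. These channels map the family $\{\phi_y\}$ onto itself. In particular $\Phi\ge0$. A direct calculation gives $\Phi(\phi_y)=0$.

It remains to remove $U$ from the right side of (13). The Jensen–Shannon divergence satisfies
$$\mathrm{JS}(p,p')=\tfrac12D(p\|\phi)+\tfrac12D(p'\|\phi)-D\big(\tfrac{p+p'}2\,\big\|\,\phi\big).$$
Hence
$$0\le\Phi\big(\tfrac{p+\phi_y}2\big)=\tfrac12\Phi(p)-\mathrm{JS}(p,\phi_y)+\beta\,\mathrm{JS}(Up,U\phi_y).$$
The divergences $\mathrm{JS}$ and $d_H^2$ are within universal constant factors of each other. Indeed, the ratio of their integrands extends to a positive continuous function of $p/p'\in[0,\infty]$. Therefore
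$$d_H^2(p,\phi_y)\le C\Phi(p)+C\beta\,d_H^2(Up,U\phi_y).$$
Take the infimum over $y$ and apply (13). $\square$

**Proof of Lemma 4.1:** We may assume $I(X;T)<\infty$, since otherwise $\mathcal L(T)=\infty$. Set $s_i=1$ for $i>k$, and let $\sigma_i=\lambda_i+(1-\lambda_i)s_i$. Then
$$\frac{(1-\lambda_i)s_i}{\sigma_i}\le\frac1\beta,\qquad\text{with equality for }i\le k .\tag{14}$$

Let $W$ be the channel from $X$ to $Y$, and let $n_y=\mathcal N(y,\operatorname{diag}(s_i))$ on $\mathbb R^d$. For a density $p$, write $\Delta_i=\mathbb E_p(x_i-y_i)^2-s_i$. Then
$$D(p\|n_y)=h(n_0)-h(p)+\sum_i\frac{\Delta_i}{2s_i},$$
$$D(Wp\|Wn_y)=h(Wn_0)-h(Wp)+\sum_i\frac{(1-\lambda_i)\Delta_i}{2\sigma_i}.$$

Apply these to the posterior $p_T=p(\cdot|T)$, with any bounded $y=y(T)$ whose coordinates $i>k$ vanish. Subtract $\beta$ times the second identity from the first. The terms with $i\le k$ cancel by (14). Those with $i>k$ have mean zero, because $\mathbb EX_i^2=1$. Since $\mathcal L^*=h(X)-h(n_0)-\beta(h(Y)-h(Wn_0))$, we obtain
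$$\mathcal L(T)-\mathcal L^*=\mathbb E\big[D(p_T\|n_{y(T)})-\beta D(Wp_T\|Wn_{y(T)})\big].\tag{15}$$

(a) Take $y=0$. Divide $X_i$ by $\sqrt{s_i}$ and $Y_i$ by $\sqrt{\sigma_i}$. By (14), the channel $W$ becomes $U$ followed by further Ornstein–Uhlenbeck noise in the coordinates $i>k$. This further noise preserves $\phi$. Data processing and Lemma A.1 give
$$\mathcal L(T)-\mathcal L^*\ge c\,\mathbb E\inf_{y\in\mathbb R^d}d_H^2(p_T,n_y)\ge0 .$$
For discrete $T$, choose $y_t$ within $\delta$ of each infimum. Let $w$ be the law of $(y_{T,i}/a_i)_{i\le k}$. Then $H(w)\le H(T)$. Convexity of $d_H^2$ and projection onto the first $k$ coordinates give $d_H^2(\phi,m_w)\le C\delta$.

(b) Put $y(j)=(a_1\xi_{j,1},\dots,a_k\xi_{j,k},0,\dots,0)$. The likelihood ratio of the law of $(T,X)$ to the law $w_jn_{y(j)}(x)$ is $\phi/m_w$, evaluated on the first $k$ coordinates. The chain rule gives
$$D(\phi\|m_w)=D(w'\|w)+\mathbb E\,D(p_T\|n_{y(T)}).$$
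By (15), the last term is at least the loss. $\square$

## Appendix B. The Hermite expansion

**Proof of Lemma 4.2:** We use Mehler's formula in one dimension. For $0<\rho<1$,
$$\sum_n\rho^nP_n(x)P_n(y)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}.\tag{16}$$
Setting $x=y$ and keeping one term gives
$$\rho^nP_n(x)^2\le(1-\rho^2)^{-1/2}e^{\rho x^2/(1+\rho)}.\tag{17}$$
Part (c) follows by taking $\rho=e^{-t\tau_i}$ and $x=\sqrt2\,\xi_i$ in each coordinate.

Consider one coordinate and drop its index. With $q=e^{-\tau}$,
$$q=\frac{\kappa-1}{\kappa+1},\qquad\frac{1-s}s=\frac{\kappa^2-1}2,\qquad\tanh\tau=\kappa s .$$
Up to an additive constant, the logarithm of $\varpi(\xi)f_\xi(x)/\phi(x)$ is therefore
$$-\frac\kappa2\xi^2+\sqrt{\frac{\kappa(\kappa^2-1)}2}\,x\xi-\frac{\kappa^2-1}4x^2=-\frac12\Big(\sqrt\kappa\,\xi-\sqrt{\frac{1-s}s}\,x\Big)^2 .\tag{18}$$
This proves (d).

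The functions
$$u_n(x)=\kappa^{1/4}P_n(\sqrt\kappa\,x)e^{-(\kappa-1)x^2/4}$$
form an orthonormal basis of $L^2(\phi)$. Taking $\rho=q$ in (17) gives $\|u_n\|_\infty\le Cq^{-n/2}$. Taking $\rho=\sqrt q$ in (16) shows that $\sum_nq^{n/2}u_n(x)\psi_n(\xi)$ is a constant times the exponential of (18).

Multiplying over the coordinates, we get a constant $c_1>0$ with
$$\frac{\varpi(\xi)f_\xi(x)}{\phi(x)}=c_1\sum_ne^{-\tau\cdot n/2}u_n(x)\psi_n(\xi),\qquad\|u_n\|_\infty\le Ce^{\tau\cdot n/2}.$$
For each $\xi$ the series converges in $L^2(\phi)$. Take its $n$-th coefficient and integrate it against $\mu$ and against Lebesgue measure. Fubini's theorem applies because $u_n$ is bounded. The result is
$$\int u_n\,(m_{\varpi\mu}-\phi)\,dx=c_1e^{-\tau\cdot n/2}R_n(\mu).\tag{19}$$
Part (a) now follows from Parseval's identity.

For (b), write $m=m_w$ and use $|m-\phi|\le2\sqrt\phi\,|\sqrt m-\sqrt\phi|+(\sqrt m-\sqrt\phi)^2$. The left side of (19) has absolute value at most $2d_H+\|u_n\|_\infty d_H^2$. Thus
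$$|R_n(\mu)|\le C\big(e^{(\tau\cdot n-M)/2}+e^{\tau\cdot n-M}\big),$$
which gives (b). $\square$

## Appendix C. From polynomials to frequencies

**Proof of Lemma 4.3:** Put $\nu=\phi\mu$, and let $\|\cdot\|$ be the norm of $L^2(\phi)$. Let $\mathcal P$ be the complex span of the $P_n$ with $\tau\cdot n\le(1-\varepsilon)M/2$.

For $Q,Q'\in\mathcal P$, the product $QQ'$ contains only monomials $\xi^n$ with $\tau\cdot n\le(1-\varepsilon)M$. So $QQ'\phi$ is a combination of the $O(M^k)$ functions $\psi_n$ with these indices. Each coefficient $\int QQ'\phi\,\psi_n$ has modulus at most $\|Q\|\|Q'\|$. Lemma 4.2(b) gives
$$\Big|\int QQ'\,d\nu-\int QQ'\phi\Big|\le e^{-cM}\|Q\|\|Q'\| .\tag{20}$$
In particular, $\nu$ has mass at most two, and $\|Q\|_{L^2(\nu)}\le2\|Q\|$ on $\mathcal P$.

We next approximate $e^{i\omega\cdot\xi/2}$ in $L^2(\nu)$ by an element of $\mathcal P$. We use a residual estimate of the kind familiar from Galerkin approximation of unitary evolutions (Lubich, 2008). For $0\le t\le\frac12$, expand
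$$e^{it\omega\cdot\xi}=\sum_nc_n(t)P_n(\xi),\qquad c_n(t)=\prod_je^{-t^2\omega_j^2/2}\frac{(it\omega_j)^{n_j}}{\sqrt{n_j!}} .$$
The numbers $|c_n(t)|^2$ form the law of independent Poisson variables with means $t^2\omega_j^2$. Under this law, $\tau\cdot n$ has mean at most $(1-3\varepsilon)M/2$. Chernoff's bound gives, uniformly in $t$ and $\omega$,
$$\sum_{\tau\cdot n\ge(1-5\varepsilon/2)M/2}|c_n(t)|^2\le e^{-cM}.\tag{21}$$

Let $S_t$ be the part of the series with $\tau\cdot n\le(1-2\varepsilon)M/2$, and put
$$E_t=\partial_tS_t-i(\omega\cdot\xi)S_t.$$
The same expression for the full series vanishes coefficient by coefficient. Moreover,
$$\xi_jP_n=\sqrt{n_j+1}\,P_{n+e_j}+\sqrt{n_j}\,P_{n-e_j}.$$
Hence $E_t$ involves only indices, and coefficients $c_n(t)$, for which $\tau\cdot n$ is within $\max_j\tau_j$ of the cutoff. These coefficients are multiplied by factors of size $O(M)$. For large $M$ it follows that $E_t\in\mathcal P$ and, by (21), that $\|E_t\|\le e^{-cM}$.

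Since $S_0=1$, we have pointwise
$$S_{1/2}-e^{i\omega\cdot\xi/2}=\int_0^{1/2}e^{i(1/2-t)\omega\cdot\xi}E_t\,dt .$$
The exponential under the integral has modulus one. So the left side has norm at most $e^{-cM}$ in both $L^2(\phi)$ and $L^2(\nu)$. Consequently $S_{1/2}^2-e^{i\omega\cdot\xi}$ is exponentially small in both $L^1(\phi)$ and $L^1(\nu)$. Applying (20) with $Q=Q'=S_{1/2}$ completes the proof. $\square$

## Appendix D. Periodic cubatures

**Proof of Lemma 4.4:** Add to $u$ the real trigonometric polynomial that makes its $N$ low Fourier coefficients equal to those of $\varrho$. The result $u'$ has integral one and satisfies $u'\le1+2\eta$.

The function $1-(1-2\eta)u'$ is therefore nonnegative and has mass $2\eta$. Adding it to $(1-2\eta)\varrho$ gives a probability measure whose Fourier coefficients vanish for $0<|\theta|<1$.

Keep finitely many atoms of $(1-2\eta)\varrho$, so that the rest of this measure has mass at most $3\eta$. The real trigonometric polynomials with frequencies $|\theta|<1$ form a space of dimension $N$. By Richter's theorem, the rest can be replaced by at most $N$ atoms without changing their integrals. Call the resulting probability measure $\varrho'$.

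The weights $|\Lambda|\varrho'$ define a periodic cubature. Hence
$$H(\varrho')=\log|\Lambda|-\log V\ge\log|\Lambda|-\frac k2\log g_k .$$
On the other hand, $-x\log x$ is subadditive, so the two groups of atoms can be counted separately. The retained atoms contribute at most $H(\varrho)+2\eta$ to $H(\varrho')$. The new atoms contribute at most $3\eta\log(N/(3\eta))$. $\square$

**Proof of Proposition 3.2:** If $\Lambda^*$ has minimal distance one, then $\Lambda$ with weights $|\Lambda|$ is a periodic cubature with $V=1/|\Lambda^*|$. Thus $g_k\ge\gamma_k$.

For any periodic cubature, Poisson summation and (3) give
$$\begin{aligned}\hat F(0)\sum_j\mu_j^2&\le\sum_{j,l}\mu_j\mu_l\sum_{z\in\Lambda}\hat F(\zeta_j-\zeta_l+z)\\&=\frac1{|\Lambda|}\sum_{\theta\in\Lambda^*}F(\theta)\Big|\sum_j\mu_je^{2\pi i\theta\cdot\zeta_j}\Big|^2\le|\Lambda|F(0).\end{aligned}$$
By Jensen's inequality, $V\le\sum_j\mu_j^2/|\Lambda|\le F(0)/\hat F(0)$.

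Let $v_k$ be the volume of the unit ball. Take $F=\chi*\chi$, where $\chi$ is smooth, even and supported in the ball of radius $\frac12$, and let $\chi$ approach the indicator of that ball. This gives $g_k\le4v_k^{-2/k}$. In particular $g_1=1$. The Minkowski–Hlawka bound $\gamma_k\ge v_k^{-2/k}$ (Conway and Sloane, 1999) gives $g_k\le4\gamma_k$.

Finally, Viazovska (2017) for $(k,R)=(8,\sqrt2)$, and Cohn et al. (2017) for $(k,R)=(24,2)$, constructed radial Schwartz functions $f$ on $\mathbb R^k$ with
$$f(0)=\hat f(0)=1,\qquad\hat f\ge0,\qquad f(x)\le0\ \text{ for }|x|\ge R .$$
Taking $F(\theta)=f(R\theta)$ gives $g_k\le R^2$. The lattice $E_8$ and the Leech lattice are self-dual, with covolume one and minimal distance $R$. Dilated by $R$, they are periodic cubatures with $V^{2/k}=R^2$. $\square$
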